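\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\I}{\mathbb{I}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eqdef}{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Strong Coordination over Line Networks of Any Length\\ to Within a Factor of Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents placed along a line share a limited amount of common randomness and communicate with their neighbors, so that their actions become indistinguishable from i.i.d.\ samples of a target distribution. The capacity region is unknown in general, even for three agents. For finite action alphabets and unrestricted private randomness, we determine it to within a factor of five, for every number of agents, every target, and every rate of common randomness. If a vector of link rates is achievable, even interactively, then five times that vector lies in a single-letter region with cardinality bounds. This region is achieved, with the same rate of common randomness, by forwarding the indices of independent codebooks. The converse rests on a multiscale representation of Markov chains by independent variables attached to intervals. No factor below two holds for this region on all lines. On any connected network with two-way links, the worst-case loss of the same scheme is, up to absolute constants, the largest number of leaves of a spanning tree.
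\end{abstract}

\section{Introduction}

How much must the agents of a network communicate in order to act with a prescribed joint distribution? Strong coordination~\cite{CPC} makes this question precise by asking that the law of the action sequences approach an i.i.d.\ law in variational distance. For two agents the answer is known: as common randomness is added, the required rate falls from Wyner's common information~\cite{Wyner} to the mutual information~\cite{Cuff,BDHSW}. For a line of three or more agents, no comparable description is available.

Bloch and Kliewer~\cite{BK} gave inner and outer bounds for the three-agent line, and found the optimal link rates when common randomness is unlimited. Their bounds differ by a conditional independence constraint, which reflects the use of independent codebooks on the two links. Satpathy and Cuff~\cite{SC} solved a version with a secrecy requirement. Vellambi, Kliewer, and Bloch~\cite{VKB} built layered codes for lines of any length and proved them optimal in three cases: common randomness is abundant; relays are restricted to deterministic processing of messages; or common randomness is absent and the actions form a Markov chain along the line. For general targets and unrestricted relays, we know of no earlier guarantee whose quality is independent of the number of agents.

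This paper provides such a guarantee. For finite alphabets and unrestricted private randomness, independent codebooks lose at most a factor of five, simultaneously on every link and without extra common randomness. Neither cut-set bounds nor the direct extension of the outer bound of~\cite{BK} can give a result of this kind, since we show that both can be off by an unbounded factor. We also determine, up to absolute constants, the worst-case loss of independent codebooks on every connected topology with two-way links.

The main contribution is the converse. The code is a version of those in~\cite{BK,VKB} and relies on multiple-access resolvability~\cite{Steinberg}; the related problem of sampling from independent shared sources is solved in~\cite{KPS}. The converse modifies L\'evy's midpoint construction by redrawing the coarse variables at every scale. This step is a block Gibbs update, and its role resembles that of the disentanglers in Vidal's entanglement renormalization~\cite{Vidal}. The entropy accounting was suggested by the interval structure of the information measure of a Markov chain~\cite{KY}.

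\section{Problem Statement and Main Results}

\subsection{Motivating scenario}

Suppose the border patrol of~\cite{BK} is enlarged from three agents to thousands. The desired behavior may now tie together adjacent agents, distant agents, and groups at every scale in between. A simple architecture assigns one random instruction to each stretch of the border, circulates it along that stretch, and lets every agent act on the instructions it sees. A general protocol may also re-encode at each hop, use correlated codebooks, and exchange messages in both directions. We ask whether the savings from these options can accumulate as the border grows.

\subsection{Problem setting and main result}

The agents are the vertices of a finite connected simple graph $G$, whose edges are noiseless links. Agent $v$ takes actions $X_v$ in a finite alphabet. We write $Z\eqdef(X_v)_v\in\calZ$ and denote the target distribution of $Z$ by $q$. One agent, called Agent~1, is handed its actions $X_1^n\sim q_{X_1}^{\otimes n}$. Each agent has unlimited independent private randomness. Logarithms are to base two, and $\V$ is the $L_1$ distance.

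\begin{definition}
A coordination code of length $n$ with rates $R_0$ and $\bR=(R_e)_e$ consists of:
\begin{itemize}
\item a uniform variable $M_0$ with at most $2^{nR_0}$ values, known to all agents and independent of $X_1^n$;
\item a fixed finite schedule of messages between neighbors, each computed from what its sender knows, such that the transcript $A_e$ of all messages on link $e$ takes at most $2^{nR_e}$ values;
\item for each $v\neq1$, a rule that computes $X_v^n$ from what Agent $v$ knows at the end.
\end{itemize}
\end{definition}

The capacity region $\calC(q,R_0)$ is the set of $\bR\geq0$ such that, for every $\epsilon>0$ and all large $n$, some code with rates $R_0+\epsilon$ and $(R_e+\epsilon)_e$ satisfies $\V(p_{Z^n},q^{\otimes n})\leq\epsilon$. When $G$ is a line with Agent~1 at one end, $\calC^{\to}(q,R_0)$ denotes the subset achieved with a single message per link, directed away from Agent~1. This is the model of~\cite{BK,VKB}, with private randomness left free. Both regions are closed, and they are convex by time sharing.

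As a baseline, one may send to all agents a single codeword that makes their actions conditionally independent. On a line with $L$ links this can lose a factor of $L$. For example, let $R_0=0$ and let each pair of neighbors share its own independent bit. The common codeword needs rate $L$, whereas rate one per link suffices.

We therefore use many codewords. Let $\calJ$ be the set of subtrees of $G$ with at least one link; on a line, these are the intervals. We write $v\in J$ or $e\in J$ when $J$ contains agent $v$ or link $e$, and $|J|$ for its number of links. Let $\calS(q,R_0)$ be the set of finite-alphabet distributions
\begin{equation}
p(w_0)\prod_{J\in\calJ}p(w_J|w_0)\prod_v p\bigl(x_v\,\big|\,w_0,(w_J)_{J\ni v}\bigr)
\label{eq:form}
\end{equation}
such that $p_Z=q$, $\I(W_0;X_1)=0$, and $\I(W_0;Z)\leq R_0$. This set is nonempty, since we may put $W_J=Z$ on one spanning tree. For $\calD\subseteq\calJ$, write $W_\calD\eqdef(W_J)_{J\in\calD}$ and
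\begin{equation*}
\phi_p(\calD)\eqdef\max\bigl\{\I(W_0W_\calD;X_1),\ \I(W_0W_\calD;Z)-R_0\bigr\}.
\end{equation*}
Note that $\phi_p(\emptyset)=0$. Let $\calR(q,R_0)$ be the closed convex hull of the vectors $\bR$ for which there are $p\in\calS(q,R_0)$ and numbers $r_J\geq0$ with
\begin{equation}
r(\calD)\eqdef\sum_{J\in\calD}r_J\geq\phi_p(\calD)\quad\text{for all }\calD\subseteq\calJ,
\qquad
R_e\geq\sum_{J\ni e}r_J\quad\text{for all }e.
\label{eq:region}
\end{equation}
For three agents, $W_0$ and the two single-link variables are the variables $W,U,V$ of the inner bound in~\cite{BK}, and there is one more variable that travels over both links.

\begin{theorem}
\label{th:line}
Let $G$ be a line with $L\geq1$ links and Agent~1 in any position. For every finite-alphabet target $q$ and every $R_0\geq0$,
\begin{equation}
5\,\calC(q,R_0)\subseteq\calR(q,R_0)\subseteq\calC(q,R_0),
\label{eq:main}
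\end{equation}
where $5\,\calC\eqdef\{5\bR:\bR\in\calC\}$. If Agent~1 is at an end, the same holds with $\calC^\to$ in place of $\calC$. In either model, no factor smaller than $2-1/L$ is valid for all targets, and for $L=2$ the factor $3/2$ is valid.
\end{theorem}

For a general graph, let $\kappa(G)$ be the infimum of the numbers $K>0$ such that $K\calC(q,R_0)\subseteq\calR(q,R_0)$ for all finite-alphabet $q$ and all $R_0$. Let $\ell(G)$ be the largest number of leaves of a spanning tree of $G$.

\begin{theorem}
\label{th:graph}
Let $G$ be connected, with at least three agents and Agent~1 in any position. Then $\calR(q,R_0)\subseteq\calC(q,R_0)$ for all $q$ and $R_0$, and
\begin{equation*}
\ell(G)/4\leq\kappa(G)\leq85\,\ell(G).
\end{equation*}
If $G$ is a ring, then $\kappa(G)\leq6$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorems~\ref{th:line} and~\ref{th:graph}]
Achievability is shown in Section~\ref{sec:ach}, the upper bounds on the factors in Section~\ref{sec:conv}, and the lower bounds in Section~\ref{sec:tight}.
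\end{IEEEproof}

We do not determine the best factor valid for all lines; it lies between two and five.

\subsection{Applications}

The region $\calR$ is easiest to read through its supporting hyperplanes. Give each link a length $\lambda_e\geq0$, and set
\begin{equation*}
\lambda(J)\eqdef\sum_{e\in J}\lambda_e,\qquad \calJ_u\eqdef\{J\in\calJ:\lambda(J)>u\}.
\end{equation*}

\begin{proposition}
\label{prop:support}
For every $G$ and every $\lambda\geq0$,
\begin{equation*}
\min_{\bR\in\calR(q,R_0)}\lambda\cdot\bR=\Phi_\lambda(q,R_0)\eqdef\min_{p\in\calS(q,R_0)}\int_0^\infty\phi_p(\calJ_u)\,du.
\end{equation*}
The last minimum is attained with auxiliary alphabets bounded in terms of $|\calZ|$ and $|\calJ|$ only. For fixed action alphabets, $\Phi_\lambda$ is lower semicontinuous in $(q,R_0)$.
\end{proposition}

The proof is in Section~\ref{sec:support}. Since the supporting hyperplanes determine $\calR$, the same cardinality bounds may be imposed in its definition.

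\begin{corollary}
\label{cor:sum}
On a line with $L$ links, the least achievable total rate lies between $\Sigma/5$ and $\Sigma$, where
\begin{equation*}
\Sigma\eqdef\min_{p\in\calS(q,R_0)}\ \sum_{d=1}^{L}\phi_p\bigl(\{J:|J|\geq d\}\bigr).
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Take $\lambda_e=1$ in Proposition~\ref{prop:support} and apply~\eqref{eq:main}.
\end{IEEEproof}

\smallskip
\textbf{Insight 1: Forwarding is nearly optimal on a line.} In the code that achieves $\calR$, relays only create uniform indices and pass indices on. Re-encoding, correlated codebooks, and interaction together gain at most a factor of five. Minimizing $\Sigma$ over the orderings of the agents therefore selects a line, and a code, whose total rate is within a factor of five of the best code on the best line.

\smallskip
\textbf{Insight 2: Large coding gains require branching.} Lines and rings have $\ell(G)=2$ whatever their size. By Theorem~\ref{th:graph}, the loss of $\calR$ stays bounded on a family of topologies if and only if $\ell(G)$ does.

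\smallskip
\textbf{Insight 3: Cuts do not determine the cost.} With unlimited common randomness, the optimal rates in~\cite{BK} are found one link at a time. Without it, this fails even approximately. So does the natural extension of the outer bound of~\cite{BK} to a line with links $1,\dots,L$ and $R_0=0$. To state it, let $\partial v$ be the set of links at $v$. Let $\calO(q)$ be the set of $\bR$ for which there are $U_1,\dots,U_L$ with a joint law $p(u,z)=\prod_v\psi_v(u_{\partial v},x_v)$, where $\psi_v\geq0$ and $p_Z=q$, such that
\begin{equation*}
\sum_{t\in T}R_t\geq\I(U_T;Z)\quad\text{for every set $T$ of links.}
\end{equation*}

\begin{proposition}
\label{prop:cuts}
Let $R_0=0$ and let $k\geq3$ be an integer.
\begin{enumerate}
\item On a line with two links, some target has Wyner common information at most $2$ across each link, but requires $R_1+R_2\geq\frac23(k-2)$.
\item On a line with $2^k$ links, some target has $(6k,\dots,6k)\in\calO(q)$, but requires an average link rate of at least $k(k-2)/10$.
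\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:cuts}.

\section{Achievability Proof}
\label{sec:ach}

\subsection{The code}

As in~\cite{Cuff,BK}, we first generate all actions from uniform indices, and then invert the operation of Agent~1. Fix $p$ and $r$ satisfying~\eqref{eq:region}, and let $\delta>0$. Let $M_0$, $M'$, and $(M_J)_{J\in\calJ}$ be independent and uniform, with $\lceil2^{nR_0}\rceil$, $\lceil2^{n\delta}\rceil$, and $\lceil2^{nr_J}\rceil$ values. For each base index $(m_0,m')$, independently draw a word $w_0^n(m_0,m')$ from $p_{W_0}^{\otimes n}$. Given this word, draw all words $w_J^n(m_0,m',m_J)$ independently from $p_{W_J|W_0}^{\otimes n}$. Pass the selected words through the memoryless channels in~\eqref{eq:form}, and call the resulting law $\hat p$.

Let $Y$ be $Z$ or $X_1$, and let the base index be uniform on a set of size $N_0$. We claim that $\E\,\V(\hat p_{Y^n},q_Y^{\otimes n})\to0$, with the expectation over codebooks, provided that
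\begin{equation}
\tfrac1n\log N_0+r(\calD)\geq\I(W_0W_\calD;Y)+\delta\quad\text{for all }\calD\subseteq\calJ.
\label{eq:cover}
\end{equation}
Call a tuple of words and an output $y^n$ typical if, for every $\calD$,
\begin{equation*}
p(y^n|w_0^n,w_\calD^n)\leq2^{n(\I(W_0W_\calD;Y)+\delta/2)}q(y^n).
\end{equation*}
The value $\hat p(y^n)$ is an average of channel probabilities over index tuples, and its mean is $q(y^n)$. Split it as $P_1(y^n)+P_2(y^n)$, where $P_1$ collects the typical terms. The law of large numbers gives $\sum_{y^n}\E P_2(y^n)\to0$.

Terms of $P_1$ with different base indices are independent. Consider two terms with the same base index whose other indices agree exactly on $\calD$. Drop the typicality condition from the second term and average it over its unshared words; this leaves $p(y^n|w_0^n,w_\calD^n)$. Typicality of the first term then bounds the expected product by $2^{n(\I(W_0W_\calD;Y)+\delta/2)}q(y^n)^2$. Such pairs form a fraction at most $2^{-nr(\calD)}/N_0$ of all pairs. Hence $\operatorname{Var}P_1(y^n)\leq2^{|\calJ|-n\delta/2}q(y^n)^2$, and
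\begin{equation*}
\E\,\V(\hat p_{Y^n},q_Y^{\otimes n})\leq2\sum_{y^n}\E P_2(y^n)+2^{|\calJ|/2-n\delta/4}\to0.
\end{equation*}

By~\eqref{eq:region}, condition~\eqref{eq:cover} holds for $Y=Z$ with the full base index. It also holds for $Y=X_1$ with $m_0$ fixed and only $M'$ varying. Some sequence of codebooks therefore satisfies
\begin{equation}
\V(\hat p_{Z^n},q^{\otimes n})\to0,\qquad
\V\bigl(\hat p_{M_0X_1^n},\hat p_{M_0}q_{X_1}^{\otimes n}\bigr)\to0.
\label{eq:two}
\end{equation}

The coordination code operates as follows.
\begin{itemize}
\item Agent~1 draws $M'$ and $(M_J)_{J\ni1}$ from their conditional law under $\hat p$ given $(M_0,X_1^n)$, or arbitrarily where this law is undefined.
\item Every other $M_J$ is drawn uniformly by an agent of $J$ nearest to Agent~1.
\item The index $M_J$ is forwarded along $J$, and $M'$ along a spanning tree.
\item Every agent $v\neq1$ applies its channel to the words that it knows.
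\end{itemize}
Under $\hat p$, the indices $M_J$ with $1\notin J$ are independent of $X_1^n$ and the remaining indices. Thus the code and $\hat p$ have the same conditional law given $(M_0,X_1^n)$, and their distance is the second quantity in~\eqref{eq:two}. The triangle inequality gives strong coordination. The rate on link $e$ is at most $\sum_{J\ni e}r_J+\delta+o(1)$. Since $\delta$ is arbitrary and $\calC$ is closed and convex, $\calR\subseteq\calC$. On a line with Agent~1 at an end, all indices travel forward in one pass, so $\calR\subseteq\calC^\to$.

\subsection{Proof of Proposition~\ref{prop:support}}
\label{sec:support}

We use the following fact. If $W_1,\dots,W_m$ are independent given $W_0$, then for every $Y$ and every $D\subseteq\{1,\dots,m\}$,
\begin{equation}
\I(W_D;Y|W_0)\leq\sum_{k\in D}\I(W_k;Y|W_0^{k-1}),
\label{eq:chain}
\end{equation}
where $W_0^{k-1}\eqdef(W_0,\dots,W_{k-1})$. To see this, expand the left side by the chain rule. Adding the missing earlier variables to the conditioning cannot decrease a term, because they are conditionally independent of $W_k$.

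Any solution of~\eqref{eq:region} satisfies
\begin{equation}
\lambda\cdot\bR\geq\sum_J\lambda(J)r_J=\int_0^\infty r(\calJ_u)\,du\geq\int_0^\infty\phi_p(\calJ_u)\,du.
\label{eq:layer}
\end{equation}
We show that equality is possible for every $p\in\calS(q,R_0)$. List $\calJ$ as $J_1,\dots,J_m$ by nonincreasing length, and put $W_k\eqdef W_{J_k}$ and $\calD_k\eqdef\{J_1,\dots,J_k\}$. Each $\calJ_u$ is one of $\calD_0,\dots,\calD_m$. For $0\leq k\leq m$, let
\begin{equation*}
a_k\eqdef\I(W_k;X_1|W_0^{k-1}),\qquad b_k\eqdef\I(W_k;Z|W_0^{k-1})\geq a_k,
\end{equation*}
and define $c_k$ by $\sum_{i\leq k}c_i=\min\{R_0,\sum_{i\leq k}(b_i-a_i)\}$. Then $a_0=0$, $c_0=b_0$, $0\leq c_k\leq b_k-a_k$, and $\sum_kc_k\leq R_0$. Set $r_{J_k}\eqdef b_k-c_k\geq a_k$. By~\eqref{eq:chain},
\begin{equation*}
\I(W_0W_\calD;X_1)\leq\sum_{J_k\in\calD}a_k\leq r(\calD),\qquad
\I(W_0W_\calD;Z)\leq b_0+\sum_{J_k\in\calD}b_k\leq R_0+r(\calD).
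\end{equation*}
Hence $r$ is feasible. Moreover $r(\calD_k)=\phi_p(\calD_k)$ for every $k$, so $R_e=\sum_{J\ni e}r_J$ gives equality in~\eqref{eq:layer}.

For the cardinality bounds, it suffices to preserve $p_Z$ and the $2m+2$ entropies $\Ent(X_1|W_0^i)$ and $\Ent(Z|W_0^i)$, $0\leq i\leq m$. All are linear in $p(w_0)$, so Carath\'eodory's theorem gives $|\mathcal W_0|\leq|\calZ|+2m+2$. Next treat $k=1,\dots,m$ in order. For each $w_0$, change $p(w_k|w_0)$ while preserving $p(z|w_0^{k-1})$ for all $w_1,\dots,w_{k-1}$, as well as the entropies with $i\geq k$ conditioned on $W_0=w_0$. These constraints are linear, and the first ones also preserve the entropies with $i<k$. After relabeling the support for each $w_0$,
\begin{equation*}
|\mathcal W_k|\leq|\calZ|\prod_{1\leq i<k}|\mathcal W_i|+2m+2.
\end{equation*}
The factors in~\eqref{eq:form} now range over a compact set, so the minimum is attained. If $(q_j,R_{0,j})\to(q,R_0)$, every limit point of the corresponding minimizers belongs to $\calS(q,R_0)$. Continuity of the objective gives lower semicontinuity.

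\section{Converse Proof}
\label{sec:conv}

The converse rebuilds the transcripts of an arbitrary code from independent variables, which we call seeds.

\subsection{Reduction to a representation problem}

Call a family $A=(A_e)_e$ of finite random variables \emph{local} if its law has the form $\prod_v\psi_v(a_{\partial v})$ with $\psi_v\geq0$. On a line, such a family is a Markov chain. A \emph{representation} of $A$ is a family of independent finite seeds $(W_J)_{J\in\calJ}$, coupled with $A$, such that $A_{\partial v}$ is a function of $(W_J)_{J\ni v}$ for every $v$. Its \emph{cost} is
\begin{equation*}
\int_0^\infty\I(W_{\calJ_u};A)\,du.
\end{equation*}
When a construction attaches several seeds to the same $J$, they are merged into one.

\begin{lemma}
\label{lem:reduce}
Suppose that, for all positive integer lengths $\lambda$, every local family on $G$ has a representation of cost at most $K\sum_e\lambda_e\Ent(A_e)$. Then $K\calC(q,R_0)\subseteq\calR(q,R_0)$ for all $q$ and $R_0$.
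\end{lemma}
\begin{IEEEproof}
Let $\bR\in\calC(q,R_0)$, and take a code with rates $R_0+\epsilon$, $(R_e+\epsilon)_e$ and distance at most $\epsilon$. Fix $m_0$. The outcome $(a,z^n)$ occurs exactly when every agent $v$, fed the incoming messages listed in $a_{\partial v}$, produces the outgoing messages listed there and has actions $x_v^n$. These events are independent across agents, so
\begin{equation*}
p(a,z^n|m_0)=\prod_v\psi_{v,m_0}(a_{\partial v},x_v^n).
\end{equation*}
Thus $A$ is local given $M_0=m_0$. Also, given $(M_0,A)$, the sequences $X_v^n$ are independent, and the law of $X_v^n$ depends only on $(M_0,A_{\partial v})$.

Fix positive integer lengths $\lambda$. For each $m_0$, take the assumed representation, with seeds conditionally independent of $Z^n$ given $(M_0,A)$. Then
\begin{equation}
\int_0^\infty\I(W_{\calJ_u};A|M_0)\,du\leq nK\sum_e\lambda_e(R_e+\epsilon).
\label{eq:block}
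\end{equation}
Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $W_0\eqdef(M_0,Q)$. The law $p$ of $(W_0,W_\calJ,Z_Q)$ has the form~\eqref{eq:form}, and the law $q_\epsilon$ of $Z_Q$ is within $\epsilon$ of $q$. By the continuity bound for entropy, $\Ent(Z_Q)-\frac1n\Ent(Z^n)\leq\delta(\epsilon)$, where $\delta(\epsilon)\to0$ uniformly in $n$. Subadditivity of conditional entropy and data processing give, for every $\calD$,
\begin{align*}
\I(W_0W_\calD;Z_Q)&\leq\tfrac1n\I(M_0W_\calD;Z^n)+\delta(\epsilon)
\leq R_0+\epsilon+\delta(\epsilon)+\tfrac1n\I(W_\calD;A|M_0),\\
\I(W_0W_\calD;X_{1,Q})&\leq\tfrac1n\I(M_0W_\calD;X_1^n)\leq\tfrac1n\I(W_\calD;A|M_0).
\end{align*}
The second line uses that $X_1^n$ is i.i.d.\ and independent of $M_0$. The case $\calD=\emptyset$ shows that $p\in\calS(q_\epsilon,R_0+\epsilon+\delta(\epsilon))$. The case $\calD=\calJ_u$, with~\eqref{eq:block}, gives
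\begin{equation*}
\Phi_\lambda\bigl(q_\epsilon,R_0+\epsilon+\delta(\epsilon)\bigr)\leq K\sum_e\lambda_e(R_e+\epsilon).
\end{equation*}
By lower semicontinuity, $\Phi_\lambda(q,R_0)\leq K\lambda\cdot\bR$.

The set $\calR(q,R_0)$ is closed, convex, and closed under increasing coordinates. If it did not contain $K\bR$, some real $\lambda\geq0$ would satisfy $K\lambda\cdot\bR<\Phi_\lambda(q,R_0)$. Since $\Phi_\lambda$ is nondecreasing and positively homogeneous in $\lambda$, we could increase $\lambda$ slightly to a positive rational vector and scale it to an integer one. This contradicts the bound just proved.
\end{IEEEproof}

\subsection{Representing a Markov chain}

\begin{lemma}
\label{lem:chain}
Let $A_1,\dots,A_L$ be a finite-valued Markov chain, not necessarily homogeneous, and let $\lambda_1,\dots,\lambda_L$ be positive integers. There are independent finite seeds $W_J$, indexed by the intervals $J\subseteq\{1,\dots,L\}$ and coupled with $A$, such that $A_t$ is a function of $(W_J)_{J\ni t}$ and
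\begin{equation*}
\int_0^\infty\I(W_{\calJ_u};A)\,du\leq5\sum_t\lambda_t\Ent(A_t).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Assume first that every $\lambda_t=1$. Extend the chain to $\mathbb Z$ by constants, and choose $k\geq1$ with $2^k\geq L$. For a shift $\theta\in\{0,\dots,2^k-1\}$, define the grids
\begin{equation*}
P_j\eqdef\theta+2^j\mathbb Z\quad(0\leq j\leq k),\qquad O_j\eqdef P_j\setminus P_{j+1}\quad(0\leq j<k).
\end{equation*}

\emph{Construction.} We generate $B^k,C^{k-1},B^{k-1},\dots,C^0,B^0$ in this order, with $B^j$ indexed by $P_j$ and $C^j$ by $O_j$. Draw $B^k$ with the law of $A_{P_k}$; it has at most one nonconstant entry. For $j=k-1,\dots,0$, perform two steps.
\begin{itemize}
\item \emph{Insert.} For each $t\in O_j$, draw $C_t^j$ from the law of $A_t$ given that $A_{t\pm2^j}=B^{j+1}_{t\pm2^j}$.
\item \emph{Refresh.} Discard $B^{j+1}$ and put $B_t^j=C_t^j$ for $t\in O_j$. For each $t\in P_{j+1}$, draw $B_t^j$ from the law of $A_t$ given that $A_{t\pm2^j}=C^j_{t\pm2^j}$.
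\end{itemize}
Each draw at a position in $\{1,\dots,L\}$ uses a fresh finite seed, which lists one sample for every possible pair of conditioning values. Given alternate entries of a Markov chain, the remaining entries are independent and depend only on their two neighbors. By induction,
\begin{equation}
(B^{j+1},C^j)\sim(A_{P_{j+1}},A_{O_j}),\qquad B^j\sim A_{P_j}.
\label{eq:laws}
\end{equation}
We take $B^0$ as our copy of $A$. Because of the discarding, each stage is a function of the preceding stage and fresh seeds only.

\emph{Ranges.} An entry of $B^j$ affects only entries of $B^{j-1}$ within distance $2^j$, hence only entries of $B^0$ within distance $2^{j+1}-2$. An entry of $C^j$ therefore affects only entries of $B^0$ within distance $3\cdot2^j-2$. We attach the new seeds of stage $B^j$ to the corresponding intervals of $4\cdot2^j-3$ positions, and those of stage $C^j$ to intervals of $6\cdot2^j-3$ positions. Intersecting these intervals with $\{1,\dots,L\}$ can only lower the cost.

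The interval sizes decrease along the construction. They drop by $2^j$ after stage $B^j$, reaching zero after $B^0$, and by $2^{j+1}$ after stage $C^j$. Let $\alpha_j$ be the mutual information between $B^0$ and all seeds used up to and including stage $B^j$. Define $\beta_j$ likewise for stage $C^j$. The cost is at most
\begin{equation}
\sum_{j=0}^{k}2^j\alpha_j+\sum_{j=0}^{k-1}2^{j+1}\beta_j.
\label{eq:cost}
\end{equation}

\emph{Information.} Let $\E$ denote the average over a uniform shift $\theta$, and put $\eta_j\eqdef\E\,\Ent(A_{P_j})$. Since $O_j$ is a translate of $P_{j+1}$, we have $\E\,\Ent(A_{O_j})=\eta_{j+1}$. In particular, $\alpha_0\leq\eta_0$ and $\E\beta_0\leq\eta_1$. For $1\leq j\leq k$, the identity $P_j\cup O_{j-1}=P_{j-1}$ gives
\begin{equation}
\E\,\Ent(A_{P_j}|A_{O_{j-1}})=\eta_{j-1}-\eta_j.
\label{eq:cond}
\end{equation}
Data processing and~\eqref{eq:laws} yield $\alpha_j\leq\I(B^j;C^{j-1})=\I(A_{P_j};A_{O_{j-1}})$, so
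\begin{equation}
\E\alpha_j\leq2\eta_j-\eta_{j-1}.
\label{eq:alpha}
\end{equation}
Now let $1\leq j<k$. As $C^j$ is the restriction of $B^j$ to $O_j$, the same argument gives $\beta_j\leq\I(C^j;C^{j-1})=\I(A_{O_j};A_{O_{j-1}})$. The entries of $A_{P_j}$ are independent given $A_{O_{j-1}}$, so
\begin{equation*}
\Ent(A_{P_j}|A_{O_{j-1}})=\Ent(A_{O_j}|A_{O_{j-1}})+\Ent(A_{P_{j+1}}|A_{O_{j-1}}).
\end{equation*}
Adding $2^j$ to $\theta$ modulo $2^k$ exchanges $O_j$ with $P_{j+1}$ and fixes $O_{j-1}$. The two terms on the right thus have the same average, and~\eqref{eq:cond} gives
\begin{equation}
\E\beta_j\leq\eta_{j+1}-\tfrac12(\eta_{j-1}-\eta_j).
\label{eq:beta}
\end{equation}

\emph{Summation.} Put $g_j\eqdef2^j\eta_j$. Each position belongs to $P_j$ with probability $2^{-j}$, so $0\leq g_j\leq\sum_t\Ent(A_t)$. By~\eqref{eq:alpha} and~\eqref{eq:beta}, the average of~\eqref{eq:cost} is at most
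\begin{equation*}
g_0+g_1+2\sum_{j=1}^{k}(g_j-g_{j-1})+\sum_{j=1}^{k-1}(g_{j+1}+g_j-2g_{j-1})
=3g_k+2g_{k-1}-3g_0\leq5\sum_t\Ent(A_t).
\end{equation*}
Some fixed $\theta$ attains this bound.

\emph{General lengths.} Replace each $A_t$ by $\lambda_t$ identical consecutive copies, and apply the construction to the longer chain. Then $A_t$ is a function of the seeds covering its first copy, and also of those covering its last copy. Given the seeds covering both, these two functions are independent and equal, hence constant. So $A_t$ is a function of the seeds that cover all its copies. Reattach each seed to the interval $J$ of those $t$ whose copies it covers entirely, and drop it if $J$ is empty. Since $\lambda(J)$ is at most the size of the seed's former interval, the cost does not increase.
\end{IEEEproof}

The refresh step is what makes the sum telescope. Without it, a coarse seed would fix an entry of the output, including information that matters only nearby, and each of the $\log L$ scales could cost on the order of $\sum_t\Ent(A_t)$.

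Lemmas~\ref{lem:reduce} and~\ref{lem:chain} prove the first inclusion in~\eqref{eq:main}, also for $\calC^\to\subseteq\calC$. When $L=2$, attach $A_1$ to the whole line and draw $A_2$ from it with a seed on link~2, or exchange the roles of the links. The better choice has cost at most
\begin{equation*}
\lambda_1\Ent(A_1)+\lambda_2\Ent(A_2)+\min\{\lambda_2\Ent(A_1),\lambda_1\Ent(A_2)\}.
\end{equation*}
The last term is at most $\sqrt{\lambda_1\Ent(A_1)\lambda_2\Ent(A_2)}$, hence at most half the sum of the first two. This gives the factor $3/2$.

\subsection{Other topologies}

Let $A$ be local on $G$, and let $\lambda$ be a vector of positive integers. Call a vertex a \emph{junction} if its degree is not two. Choose a nonempty ordered set of \emph{marked} links that includes every link at a junction. For a marked link $e$, delete the earlier marked links and let $T_e$ be a spanning tree of the component containing $e$. We claim that $A$ has a representation of cost at most
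\begin{equation}
\sum_{e\text{ marked}}\lambda(T_e)\Ent(A_e)+5\sum_e\lambda_e\Ent(A_e).
\label{eq:marked}
\end{equation}

Draw the marked variables in order, each from its law given the earlier ones, using a fresh seed $U_e$ attached to $T_e$. By locality, this law depends only on earlier links $f$ that have an endpoint in $T_e$. For such $f$, the tree $T_f$ contains all agents of $T_e$. By induction, every agent of $T_e$ can compute $A_e$.

The unmarked links form disjoint paths. Given the marked variables, these paths carry independent Markov chains. The law of each chain depends only on the marked variables at its ends, which all its agents know by the same nesting argument. For each path and each possible value of these end variables, take an independent family of seeds from Lemma~\ref{lem:chain}, and use the family selected by the actual value. Let $W'_u$ collect the path seeds attached to members of $\calJ_u$, and let $U\eqdef(U_e)_e$. By~\eqref{eq:chain},
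\begin{equation*}
\I(W_{\calJ_u};A)\leq\sum_{e:\lambda(T_e)>u}\I(U_e;A|U_{<e})+\I(W'_u;A|U).
\end{equation*}
Given the earlier seeds $U_{<e}$, the seed $U_e$ affects $A$ only through $A_e$, so its term is at most $\Ent(A_e)$. By Lemma~\ref{lem:chain}, the last term integrates to at most $5\sum_e\lambda_e\Ent(A_e|U)$. This proves~\eqref{eq:marked}.

On a ring, mark only a link of least entropy. The first sum in~\eqref{eq:marked} is then at most $\sum_e\lambda_e\Ent(A_e)$, so $\kappa(G)\leq6$.

Suppose now that $G$ is not a ring, and write $\ell=\ell(G)$. Bankevich and Karpov~\cite[Theorem~1]{BaKa} proved that a connected simple graph with at least two vertices, of which $s$ have degree other than two, has a spanning tree with at least $(s-2)/4+2$ leaves. Thus $G$ has at most $4\ell$ junctions. Its links split into \emph{threads}: paths, possibly closed, whose ends are junctions and whose inner vertices are not. In each of the two orientations of a thread, lay out its links from the origin as consecutive half-open intervals $[y,y+\lambda_e)$.

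Draw $\tau$ uniformly from $[1,2)$. For every oriented thread and every integer $j\geq-1$, mark the link containing the point $\tau2^j$, if there is one. The case $j=-1$ marks every link at a junction. Let $j(e)$ be the largest $j$ at which $e$ is marked, and order the marked links by nonincreasing $j(e)$. Since $\tau2^j$ has density $2^{-j}$ on $[2^j,2^{j+1})$, and there are two orientations,
\begin{equation*}
\E\sum_{e\text{ marked}}2^{j(e)}\Ent(A_e)\leq2\sum_e\lambda_e\Ent(A_e).
\end{equation*}
Fix a value of $\tau$ for which this bound holds.

Let $F_j$ be the set of links that lie inside $[0,\tau2^{j+1})$ in some orientation of their thread. A link $e$ with $j(e)=j$ belongs to $F_j$. A link outside $F_j$ that shares a vertex with a link of $F_j$ contains the point $\tau2^{j+1}$ in some orientation, so it precedes $e$. Hence all links of $T_e$ lie in $F_j$. The links of $F_j$ in one thread have total length at most $8\cdot2^j$. The tree $T_e$ has at most $\ell$ leaves, because extending it to a spanning tree does not reduce their number. Its leaves and the junctions therefore split it into at most $5\ell$ paths, each inside one thread. It follows that $\lambda(T_e)\leq40\ell\,2^{j(e)}$. By~\eqref{eq:marked} and Lemma~\ref{lem:reduce}, $\kappa(G)\leq80\ell+5\leq85\ell$.

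\section{Lower Bounds on the Gaps}
\label{sec:tight}

Throughout this section $R_0=0$, so that $\phi_p(\calD)=\I(W_0W_\calD;Z)$.

\subsection{Lines}

Let $S_1$ be uniform on $\mathbb F_2^d\setminus\{0\}$, and extend it to a Markov chain $S_1,\dots,S_L$ by drawing $S_{t+1}$ uniformly subject to $\langle S_t,S_{t+1}\rangle=1$. Let the action of Agent $v$ be $S_{\partial v}$. Rate $d$ on every link is achievable, by extending the chain outward from Agent~1.

Consider any solution of~\eqref{eq:region}. Given all auxiliary variables, the two endpoints of link $t$ output $S_t$ independently, so $S_t$ is determined. Hence $r(\calJ)\geq\Ent(Z)\geq L(d-1)$.

Let $\calD_t$ be the set of intervals containing links $t$ and $t+1$. Given $(W_0,W_{\calD_t})$, the outer endpoints of these two links act independently. The conditional support of $(S_t,S_{t+1})$ is thus a product $\mathcal A\times\mathcal B$ on which the inner product equals one. If $\mathcal A$ has rank $\rho$, then $|\mathcal A|\leq2^\rho$ and $|\mathcal B|\leq2^{d-\rho}$. Therefore $r(\calD_t)\geq\Ent(S_tS_{t+1})-d\geq d-2$, and
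\begin{equation*}
\sum_tR_t\geq\sum_J|J|r_J=r(\calJ)+\sum_{t=1}^{L-1}r(\calD_t)\geq L(d-1)+(L-1)(d-2).
\end{equation*}
This inequality passes to the closed convex hull. Dividing by $Ld$ and letting $d\to\infty$ gives the lower bound $2-1/L$ in Theorem~\ref{th:line}.

\subsection{Other topologies}

Take a spanning tree with $\ell=\ell(G)$ leaves, put $k=\lceil\ell/2\rceil<\ell$, and let $N\geq\ell$ be a prime power. Let the actions at the leaves form a uniform codeword of an $[\ell,k]$ Reed--Solomon code over $\mathbb F_N$, and let all other actions be constant. Let $\lambda_e$ be the number of endpoints of $e$ that are leaves of this tree. An inner vertex can draw the codeword and distribute it over the tree. If Agent~1 is a leaf, it first sends its symbol to its neighbor, which completes the codeword. This achieves $\lambda\cdot\bR=\ell\log N$.

Fix $p\in\calS(q,0)$ and $u<\ell-k+1$. Write each action as a function of its auxiliary variables and an independent finite private variable. Given $(W_0,W_{\calJ_u})$, the remaining variables are independent, and each affects at most $\ell-k$ leaves. Changing one of them within its support produces a codeword again. It must be the same codeword, since the minimum distance is $\ell-k+1$. Hence $Z$ is determined, and $\phi_p(\calJ_u)=k\log N$. Proposition~\ref{prop:support} now gives
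\begin{equation*}
\kappa(G)\geq k(\ell-k+1)/\ell\geq\ell/4.
\end{equation*}

\subsection{Proof of Proposition~\ref{prop:cuts}}
\label{sec:cuts}

We adapt an idea of Draisma, Kushilevitz, and Weinreb~\cite{DKW}, who used non-equality relations to defeat partition arguments in communication complexity. Let $N=2^k$. Let $(X_1,X_2,X_3)$ be uniform over the triples in which $X_1,X_3\in\mathbb F_N$, $X_2$ is an invertible affine map of $\mathbb F_N$, and $X_3\neq X_2(X_1)$. Its entropy is $2\log(N(N-1))$, which lies between $4k-2$ and $4k$.

Given the triple, let $U_1:\mathbb F_N\to\{0,1\}$ be uniform subject to $U_1(X_1)=0$ and $U_1(X_2^{-1}(X_3))=1$, and let $U_2\eqdef U_1\circ X_2^{-1}$. The joint law is proportional to
\begin{equation*}
\mathbf 1\{u_1(x_1)=0\}\,\mathbf 1\{u_2=u_1\circ x_2^{-1}\}\,\mathbf 1\{u_2(x_3)=1\},
\end{equation*}
so it factors along the line. Each $U_i$ has entropy at most $N$, and entropy $N-2$ given the triple. Thus $\I(U_i;X_1X_2X_3)\leq2$, which bounds Wyner's common information across link $i$.

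Next, let $\mathcal A\times\mathcal F\times\mathcal B$ be a nonempty product set inside the support of the triple. The values of a uniform choice among all $N^2$ affine maps are uniform and pairwise independent. The number of points of $\mathcal A$ that it sends into $\mathcal B$ has mean $\mu=|\mathcal A||\mathcal B|/N$ and variance at most $\mu$. By Chebyshev's inequality, $|\mathcal F|\leq N^2/\mu$, so the product set has at most $N^3$ elements. Consequently,
\begin{equation}
\I(W;X_1X_2X_3)\geq k-2\quad\text{whenever $X_1,X_2,X_3$ are independent given $W$.}
\label{eq:box}
\end{equation}
Taking $W=(W_0,W_\calJ)$ shows that $R_1+R_2\geq k-2$ on $\calR(q,0)$. The factor $3/2$ in Theorem~\ref{th:line} proves the first claim.

For the second claim, let $L=2^k$. To each dyadic interval of $2,4,\dots,2^k$ links, assign an independent copy of the triple, placed at its left end, middle, and right end. An agent's action is the list of components placed there. Let the links in the left half of the interval carry that copy's $U_1$, and those in the right half its $U_2$. A nonempty set $T$ of links meets at most $k|T|$ of these intervals, and meets both halves of at most $|T|-1$ of them. A copy met in one half only contributes at most $2$ to $\I(U_T;Z)$, and any copy contributes at most $4k$. Hence $\I(U_T;Z)\leq6k|T|$, and $(6k,\dots,6k)\in\calO(q)$.

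Finally, take unit lengths and any $p\in\calS(q,0)$. If each half of a dyadic interval has more than $u$ links, its three agents act independently given $(W_0,W_{\calJ_u})$. By~\eqref{eq:box} and the independence of the copies, $\phi_p(\calJ_u)$ is at least $k-2$ times the number of such intervals. The half-lengths sum to $kL/2$, so integrating over $u$ gives $\Sigma\geq k(k-2)L/2$. Corollary~\ref{cor:sum} completes the proof.

\end{document}
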